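\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{The}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Pro}{Proposition}
\newtheorem{Rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pf}{\noindent\textbf{Proof: }}
\newcommand{\eop}{\hfill\rule{0.08in}{0.08in}\medskip}

\begin{document}

\title{A Short Proof of the Corrected Mean-Field Limit\\ for Block-Structured Supermarket Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a supermarket model, each customer samples $d$ of $N$ queues and joins the shortest. Li and Lui stated a mean-field limit for this model with a Markovian arrival process (MAP) and phase-type (PH) service times, uniform over initial states and bounded time intervals. Their theorem is false as printed, because solutions of their limiting equations can leave the state space.

This paper corrects the equations and proves the limit for every $d$, every MAP and every PH distribution, with the same uniformity, for test functions continuous on the compact state space. The main step is one Gronwall inequality in which the supremum over queue lengths is taken after the expectation. It gives (1) existence and uniqueness of the solution, (2) its continuity in the arrival rate, and (3) an error of order $N^{-1/2}$ in every coordinate between the system and the solution driven by the same arrival rate. The limit may be random when the servers share one MAP. It is deterministic in a second reading of the model, in which each server has its own MAP phase.
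\end{abstract}

\section{Introduction}

The mean-field analysis of supermarket models began with Vvedenskaya, Dobrushin and Karpelevich \cite{VDK} and Mitzenmacher \cite{Mit}, who treated Poisson inputs and exponential service times. Li and Lui \cite{LL} considered MAP inputs and PH service times. Their main limit theorem \cite[Theorem 2]{LL} concerns the semigroup $\mathbf{T}_N$ of the vector of queue-length fractions. It asserts that, for continuous $f$,
\begin{equation}
\lim_{N\to\infty}\ \sup_{g}\ \sup_{s\le t}\ \bigl|\mathbf{T}_N(s)f(g)-f(u(s;g))\bigr|=0, \label{claim}
\end{equation}
where $u(\cdot\,;g)$ solves an infinite system of differential equations with initial value $g$. Their argument follows \cite{VDK}. It uses a multinomial computation of the routing probabilities, Gateaux derivatives of the drift, Picard iteration, bounds on two derivatives of the flow, a core for the limiting generator, and a convergence theorem for semigroups.

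The closest earlier method to ours is the martingale argument that goes back to Kurtz \cite{Kur}. Darling and Norris \cite[Section 4.1]{DN} present it in finite dimensions as a combination of Doob's inequality and Gronwall's lemma. Luczak and Norris \cite{LN} used martingale estimates for the exponential supermarket model, and Barbour and Luczak \cite{BL} for populations with countably many types. These two papers obtain finer estimates than (\ref{claim}) requires, but they restrict the initial state and handle the high coordinates separately. For general service times, Aghajani and Ramanan \cite{AR} treated renewal inputs by compactness and uniqueness for measure-valued equations. Fittipaldi, Jonckheere and L\'opez \cite{FJL} treated Poisson inputs by clans of ancestors. Mean-field systems in a common switching environment are studied by Nguyen, Yin and Hoang \cite{NYH} and by Allmeier and Gast \cite{AG}.

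This paper makes three contributions. The first is a short proof. We apply Gronwall's lemma to the largest expected error of a coordinate, in place of the expected norm of the error. This device is familiar from infinite systems of stochastic equations. It works here because each level interacts only with its two neighbours. We then need only the scalar Doob inequality, with no truncation, tail bound, tightness argument or derivative of the flow. The same inequality constructs the solution inside the state space, so Picard iteration and a separate invariance argument also disappear.

The second contribution is a correction. For the model described in \cite[Section 2]{LL}, statement (\ref{claim}) with the printed equations holds only when the MAP and the PH representation both have one phase. Theorems \ref{main} and \ref{env} give the correct limit with no restriction on $d$, the MAP, the PH distribution, the load or the initial state. The limit can be random, and then $f(u(s;g))$ in (\ref{claim}) is replaced by its expectation. As in the proof in \cite{LL}, test functions are continuous on the compact state space; see Remark \ref{test}.

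The third contribution concerns an ambiguity. The computations in \cite{LL} attach a MAP phase to each server, although the model described there has a single phase. Theorem \ref{local} proves (\ref{claim}) under this reading too, with a corrected deterministic equation. It is not needed for Theorems \ref{main} and \ref{env}.

Section 2 describes the model, and Section 3 computes its drift. Section 4 proves the mean-field estimate, and Section 5 identifies the limit of the arrival rate. Section 6 gives the counterexamples and states Theorem \ref{local}, whose proof is in the appendix. Section 7 concludes.

\section{Model Description}

This section fixes the queueing model and the vector that records its state. Throughout, $e$ is a column of ones.

\textbf{Inputs:} Let $(C,D)$ be an irreducible MAP descriptor of order $m_A$ with $D\ne0$, and put
\[
\Delta=\mathrm{diag}(De),\qquad \mathbb{C}=C+\Delta,\qquad H=D-\Delta .
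\]
Both $\mathbb{C}$ and $H$ are Markov generators. As in \cite{LL}, the system with $N$ servers is fed by the MAP $(\mathbb{C}-N\Delta,\,ND)$. Its phase $J_N$ has generator $\mathbb{C}+NH$, and customers arrive at rate $Na_N(t)$, where
\[
a_N(t)=(De)_{J_N(t)}\le R:=\max_i\,(De)_i .
\]
A \emph{rate function} is a measurable map $a:[0,\infty)\to[0,R]$.

\textbf{Service times:} Service times are independent, with PH representation $(\alpha,T)$ of order $m_B$. Put $T^0=-Te$ and $\gamma=R+\max_j|t_{j,j}|$.

\textbf{Disciplines:} A customer samples $d\ge1$ servers uniformly with replacement and joins a shortest sampled queue. Ties are broken uniformly, and each queue is served in order of arrival.

\textbf{State:} For $k\ge1$, let $U^{(N)}_{k,j}(t)$ be the fraction of servers that have at least $k$ customers and are in service phase $j$. The process $U^{(N)}$ takes values in
\[
S=\{x=(x_1,x_2,\ldots):\ x_k\in\mathbb{R}^{1\times m_B},\ x_1\ge x_2\ge\cdots\ge0,\ x_1e\le1\}.
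\]
This set is compact in the product topology, which is the topology of the metric used in \cite{LL}. We allow infinite queues, with $\infty\pm1=\infty$. Each $g\in S$ is then the tail vector of a probability law for the state of one server. The states of the $N$-server system form the set $S_N$ of those $g\in S$ for which $Ng$ has integer entries.

The pair $(J_N,U^{(N)})$ is a Markov chain with bounded rates, and $\E_{i,g}$ denotes expectation when it starts from $(i,g)$. The fraction vector of \cite{LL} is $(\delta,\delta\otimes U^{(N)}_1,\delta\otimes U^{(N)}_2,\ldots)$, where $\delta$ is the unit row vector at $J_N$. So a continuous function of that vector is a continuous function of our pair.

\section{The Differential Vector Equations}

In this section we compute the drift of $U^{(N)}$ and bound the noise in each coordinate. Put
\[
L(y,z)=\sum_{m=0}^{d-1}y^mz^{d-1-m},\qquad\text{so that}\qquad (y-z)L(y,z)=y^d-z^d .
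\]
We begin with the invariance of environment factors \cite[Theorem 1]{LL}, which says that the routing factor of a server does not depend on its phases.

\begin{The}\label{inv}
Let $\sigma_k$ be the fraction of servers with at least $k$ customers, and let $\mathcal{B}$ be any set of servers with exactly $k-1$ customers. An arriving customer joins $\mathcal{B}$ with probability $L(\sigma_{k-1},\sigma_k)\,|\mathcal{B}|/N$.
\end{The}

\pf The shortest sampled queue has length $k-1$ with probability $\sigma_{k-1}^d-\sigma_k^d$. By symmetry, the $N(\sigma_{k-1}-\sigma_k)$ servers of that length share this probability equally. \eop

For $x\in S$ and $a\in[0,R]$, define
\[
A_1(x)=\bigl(1-(x_1e)^d\bigr)\alpha,\qquad A_k(x)=L(x_{k-1}e,x_ke)\,(x_{k-1}-x_k)\quad(k\ge2),
\]
\[
F_k(a,x)=aA_k(x)+x_kT+x_{k+1}T^0\alpha\qquad(k\ge1).
\]
The term $A_k$ is the phase-type form of the routing term in \cite[(2.14)]{AR}. The limiting system for a rate function $a$ is
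\begin{equation}
u'(t)=F(a(t),u(t)),\qquad u(0)=g. \label{ode}
\end{equation}
For a path $X$ in $S$, write
\[
\Phi_aX(t)=X(t)-\int_0^tF(a(s),X(s))\,ds .
\]
A \emph{solution} of (\ref{ode}) is a continuous path $u$ in $S$ with $\Phi_au\equiv g$. We measure processes, random or not, by
\[
\|X\|_t=\sup_{k,j}\ \E\sup_{s\le t}|X_{k,j}(s)| .
\]

\begin{Lem}\label{noise}
Suppose that the input is the MAP and $a=a_N$, or that it is a Poisson process of rate $Na(t)$ for a fixed rate function $a$. For any initial distribution,
\[
\|\Phi_aU^{(N)}-U^{(N)}(0)\|_t\le2\sqrt{\gamma t/N}.
\]
\end{Lem}

\pf An arrival increases $U^{(N)}_k$ exactly when it joins a queue of length $k-1$. That server keeps its service phase if $k\ge2$, and draws one from $\alpha$ if $k=1$. By Theorem \ref{inv}, arrivals contribute the drift $aA_k(x)$ in state $x$. Phase changes and completions at servers with at least $k$ customers contribute $x_kT$. After a completion, the server is counted again at level $k$, with a phase drawn from $\alpha$, exactly when it had at least $k+1$ customers. This contributes $x_{k+1}T^0\alpha$.

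By Dynkin's formula, each coordinate $M$ of $\Phi_aU^{(N)}-U^{(N)}(0)$ is therefore a martingale. Its jumps have size at most $1/N$ and occur at rate at most $\gamma N$. Hence $\E M(t)^2=\E[M]_t\le\gamma t/N$, and Doob's $L^2$ inequality gives the claim. \eop

\section{The Mean-Field Limit}

In this section we prove one comparison inequality and deduce the mean-field estimate from it.

Each coordinate of $F_k$ is a polynomial in $a$ and in the at most $3m_B$ entries of $x$ at levels $k-1,k,k+1$. The polynomials are the same for all $k\ge2$. So one constant $\kappa$ bounds all their first partial derivatives when $a\in[0,R]$ and the entries lie in $[0,1]$. Put $K=3m_B\kappa$.

\begin{Lem}\label{comp}
Let $X$ and $Y$ be right-continuous processes in $S$, and let $a$ be a possibly random rate function on the same probability space. Then
\[
\|X-Y\|_t\le\exp(Kt)\,\|\Phi_aX-\Phi_aY\|_t .
\]
\end{Lem}

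\pf For all $k$, $j$ and $s$,
\[
|(X-Y)_{k,j}(s)|\le|(\Phi_aX-\Phi_aY)_{k,j}(s)|+\kappa\sum_{\substack{n\ge1\\|n-k|\le1}}\sum_{r=1}^{m_B}\int_0^s|(X-Y)_{n,r}(\tau)|\,d\tau .
\]
Take the supremum over $s\le t$, then the expectation, and last the supremum over $k,j$. This gives
\[
\|X-Y\|_t\le\|\Phi_aX-\Phi_aY\|_t+K\int_0^t\|X-Y\|_\tau\,d\tau .
\]
Both norms are finite and nondecreasing in $t$, so Gronwall's lemma applies. \eop

\begin{The}\label{main}
For every $d\ge1$, MAP, PH distribution and $t>0$, the following hold.

(a) For each $g\in S$ and rate function $a$, the system (\ref{ode}) has exactly one solution $u(\cdot\,;g,a)$ on $[0,\infty)$. There is a constant $K_t$ such that, for all $g$ and all rate functions $a,b$,
\begin{equation}
\|u(\cdot\,;g,a)-u(\cdot\,;g,b)\|_t\le K_t\sup_{s\le t}\Bigl|\int_0^s(a-b)\,d\tau\Bigr| . \label{cont}
\end{equation}

(b) For every $N$ and every initial state $(i,g)$ with $g\in S_N$,
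\[
\|U^{(N)}-u(\cdot\,;g,a_N)\|_t\le2\exp(Kt)\sqrt{\gamma t/N}.
\]

(c) For every continuous $f:\{1,\ldots,m_A\}\times S\to\mathbb{R}$,
\[
\lim_{N\to\infty}\ \sup_{i,\ g\in S_N}\E_{i,g}\sup_{s\le t}\bigl|f(J_N(s),U^{(N)}(s))-f(J_N(s),u(s;g,a_N))\bigr|=0 .
\]
\end{The}

\pf (a) Uniqueness is immediate from Lemma \ref{comp}.

For existence, let $X^{n}$ be the fraction vector of a system with $4^n$ servers and Poisson input of rate $4^na(\cdot)$, whose servers start independently with the law $g$. Put all these systems on one probability space. Each coordinate of $X^n(0)-g$ has mean zero and variance at most $4^{-n}$. Thus $\|\Phi_aX^n-g\|_t=O(2^{-n})$ by Lemma \ref{noise}, and $\|X^{n+1}-X^n\|_t=O(2^{-n})$ by Lemma \ref{comp}. These bounds are summable. So, almost surely, $X^n$ converges and $\Phi_aX^n\to g$, in every coordinate and uniformly on bounded intervals. Fix one such outcome. The limit $u$ lies in the closed set $S$ and satisfies $\Phi_au\equiv g$, which also makes it continuous.

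For (\ref{cont}), let $v=u(\cdot\,;g,b)$. Then
\[
\Phi_av(s)-g=\int_0^s(b-a)(\tau)\,A(v(\tau))\,d\tau .
\]
The coordinates of $F$ are uniformly bounded. Hence those of $v(\tau)$, and then those of $A(v(\tau))$, are bounded and Lipschitz in $\tau$, with constants independent of the coordinate, of $g$ and of $b$. Integrate by parts and apply Lemma \ref{comp}.

(b) By (\ref{cont}), $Y=u(\cdot\,;g,a_N)$ is a measurable function of the path of $J_N$. Apply Lemma \ref{comp} to $U^{(N)}$ and $Y$ with $a=a_N$, and then Lemma \ref{noise}.

(c) The function $f$ is bounded and uniformly continuous. So for each $\varepsilon>0$ there are $n$ and $\beta$ such that
\[
|f(i,x)-f(i,y)|\le\varepsilon+\beta\sum_{k\le n}\sum_j|x_{k,j}-y_{k,j}|\qquad\text{for all }i,x,y .
\]
By (b), the expectation in (c) is at most $\varepsilon+O(N^{-1/2})$, uniformly in $(i,g)$. \eop

For Poisson input, $a_N$ is a constant, and (c) already gives (\ref{claim}) for the system (\ref{ode}). More generally, if $D$ is diagonal, then the law of $a_N$ does not depend on $N$, and (c) identifies the limit.

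\section{The Limiting Environment}

For a general MAP, it remains to let $N\to\infty$ in $a_N$. The aggregation used for this is classical; see Yin, Zhang and Badowski \cite{YZB}. We prove the part that we need.

Let $E_1,\ldots,E_q$ be the closed communicating classes of the generator $H$. Let $W$ be the $q\times m_A$ matrix whose rows are their stationary vectors. Let $P_{i,r}$ be the probability that the chain with generator $H$, started at $i$, ends in $E_r$. Then
\[
\lim_{s\to\infty}\exp(sH)=PW,\qquad WP=I,\qquad W\Delta P=\mathrm{diag}(\lambda_1,\ldots,\lambda_q),
\]
where $\lambda_r=(WDe)_r$. The matrix $W\mathbb{C}P$ has zero row sums. Its off-diagonal entries are nonnegative, because $P_{l,r'}=0$ for $l\in E_r$ and $r'\ne r$. Under $\E_i$, let $Z$ be the Markov chain with this generator whose initial law is row $i$ of $P$. Put $a_\infty(t)=\lambda_{Z(t)}$.

\begin{The}\label{env}
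For every continuous $f:S\to\mathbb{R}$ and $t>0$,
\[
\lim_{N\to\infty}\ \sup_{i,\ g\in S_N}\ \sup_{s\le t}\ \bigl|\E_{i,g}f(U^{(N)}(s))-\E_if(u(s;g,a_\infty))\bigr|=0 .
\]
If all $\lambda_r$ equal one number $\lambda$, for example if $H$ is irreducible, then the second term is $f(u(s;g,\lambda))$.
\end{The}

\pf For any matrix $V$ and $s>0$, iterating the variation-of-constants formula gives
\[
\exp(s(NH+V))=\sum_{n\ge0}\ \int_{s_0+\cdots+s_n=s}\exp(s_0NH)\,V\exp(s_1NH)\cdots V\exp(s_nNH),
\]
where the integral is over $s_0,\ldots,s_n>0$ with respect to $ds_1\cdots ds_n$. The exponentials on the right are stochastic matrices and tend to $PW$. The $n$th term is bounded by $(s\|V\|)^n/n!$ in the row-sum norm. By dominated convergence,
\begin{equation}
\exp(s(NH+V))\longrightarrow P\exp(sWVP)\,W. \label{agg}
\end{equation}

Put $\Lambda_N(s)=\int_0^sa_N\,d\tau$ for $N\le\infty$. For finite $N$, times $0=t_0<\cdots<t_n$ and real $\theta_1,\ldots,\theta_n$, the Feynman--Kac formula for a finite chain reads
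\[
\E_i\exp\sum_{m=1}^n\theta_m\bigl(\Lambda_N(t_m)-\Lambda_N(t_{m-1})\bigr)
=\Bigl[\prod_{m=1}^n\exp\bigl((t_m-t_{m-1})(NH+\mathbb{C}+\theta_m\Delta)\bigr)\,e\Bigr]_i .
\]
By (\ref{agg}), $WP=I$ and $We=e$, the right side tends to the corresponding formula for $Z$ and $\Lambda_\infty$. The paths $\Lambda_N$ start at zero and are $R$-Lipschitz, so they converge in law to $\Lambda_\infty$ in the uniform norm on $[0,t]$.

By Skorokhod's representation we may take this convergence to be almost sure. Then (\ref{cont}) gives $f(u(s;g,a_N))\to f(u(s;g,a_\infty))$ almost surely, uniformly in $g$ and $s\le t$. Take expectations and use Theorem \ref{main}(c). \eop

\section{Comparison with the Equations of Li and Lui}

In this section we show that the corrections are necessary, and then treat the second reading of the model. The vectors of \cite{LL} are $x=(x_0,x_1,\ldots)$, where $x_0$ is a probability vector of size $m_A$ and $x_k$ has size $m_Am_B$ for $k\ge1$. The conditions $x_1\ge x_2\ge\cdots\ge0$ and $x_1e\le1$ define the compact space $\widetilde\Omega$. The printed system is
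\begin{equation}
\begin{split}
u_0'&=u_0(C+D),\\
u_k'&=\{u_{k-1}(D\otimes I)-u_k(\Delta\otimes I)\}\,L(u_{k-1}e,u_ke)\\
&\qquad+u_k(\mathbb{C}\oplus T)+u_{k+1}(I\otimes T^0\alpha),\qquad k\ge1,
\end{split}\label{printed}
\end{equation}
with $u_0\otimes\alpha$ in place of $u_{k-1}$ when $k=1$. Here $\mathbb{C}\oplus T=\mathbb{C}\otimes I+I\otimes T$.

\subsection{Counterexamples}

\begin{Pro}
For the model of Section 2, statement (\ref{claim}) holds with the system (\ref{printed}) for all $f\in C(\widetilde\Omega)$ if and only if $m_A=m_B=1$.
\end{Pro}

\pf If $m_A=m_B=1$, then (\ref{printed}) is (\ref{ode}), and Theorem \ref{main} applies.

If $m_A\ge2$, take $f(x)=\sum_ix_{0;i}^2$. The MAP is in one phase at a time, so $\mathbf{T}_N(s)f=1$. But $g_0\exp(s(C+D))$ is a strictly positive probability vector for $s>0$, so $f(u(s;g))<1$.

If $m_A=1$, $D=\lambda$ and $m_B\ge2$, choose $j$ with $\alpha_j<1$. Start every server with two customers, in service phase $j$. The arrival term in $u_{1,j}'(0)$ is $0$ in (\ref{ode}) and $\lambda d(\alpha_j-1)\ne0$ in (\ref{printed}). The other terms agree. So the two solutions differ at small times, and by Theorem \ref{main} the process follows (\ref{ode}). \eop

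In the next two examples the solution of (\ref{printed}) leaves $\widetilde\Omega$ at once. Hence no process in $\widetilde\Omega$ can converge to it, however $\mathbf{T}_N$ is interpreted.

\textbf{Example one: Erlang service times.} In the last case of the proof, take two Erlang stages and $j=2$, so that $\alpha_j=0$. Then $u_{1,2}-u_{2,2}$ starts at $0$ with derivative $-\lambda d$.

\textbf{Example two: A non-diagonal $D$.} Take $d=2$, exponential service times, $C=-I$ and $D=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Let $g_0=g_1=(1,0)$, $g_2=g_3=g_4=(1/2,0)$, and $g_k=0$ for $k\ge5$. Then $u_{2;1}-u_{3;1}$ starts at $0$ with derivative $-3/4+1/2<0$.

\begin{Rem}\label{test}
The statement in \cite{LL} takes $f$ continuous on $\Omega=\{x\in\widetilde\Omega:\sum_kx_ke<\infty\}$, while its proof works in $C(\widetilde\Omega)$. Continuity on $\Omega$ is not enough, even if $m_A=m_B=1$. Let $x^{n}$ be the state in which all queues have length $n$. Let $p_{N,n}>0$ be its probability at time $t>0$ when the system starts empty. The points $x^n$ form a closed discrete subset of $\Omega$. By Tietze's theorem, some continuous $f\ge0$ on $\Omega$ has $f(x^n)=\max_{N\le n}1/p_{N,n}$. Then $\mathbf{T}_N(t)f$ is infinite at the empty state for every $N$.
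\end{Rem}

\subsection{One MAP phase for each server}

The rates used in \cite[Section 4]{LL} suggest the following model. Each server has a finite queue and its own MAP phase, and $U^{(N)}$ is now the fraction vector in $\widetilde\Omega$. In state $x$, write $L_k=L(x_{k-1}e,x_ke)$. A server in MAP phase $l$ with $k-1$ customers receives a customer and passes to phase $i$ at rate $d_{l,i}L_k$. It passes to phase $i\ne l$ without an arrival at rate $c_{l,i}$. Service is as before. The process lives in
\[
\Omega^\circ=\{x\in\widetilde\Omega:\ x_1(I\otimes e)\le x_0,\ x_k\to0\}.
\]
Put $p_0=(x_0-x_1(I\otimes e))\otimes\alpha$, $p_n=x_n-x_{n+1}$ for $n\ge1$, and $h_k=\sum_{n\ge k}p_nL_{n+1}$. Counting transitions as in Lemma \ref{noise} gives the drift
\begin{align*}
G_0(x)&=x_0\mathbb{C}+h_0(H\otimes e),\\
G_k(x)&=p_{k-1}(D\otimes I)L_k+h_k(H\otimes I)+x_k(\mathbb{C}\oplus T)+x_{k+1}(I\otimes T^0\alpha),\qquad k\ge1 .
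\end{align*}
The term with $h_k$ records the phase changes caused by arrivals at servers that are already counted at level $k$. Let $|x|_\infty$ be the supremum of the absolute values of the entries of $x$.

\begin{The}\label{local}
In this model, for every $d\ge1$, MAP, PH distribution and $g\in\Omega^\circ$, the system $u'=G(u)$, $u(0)=g$ has exactly one solution $u(\cdot\,;g)$ in $\Omega^\circ$. For each $t>0$, uniformly over the initial states $g$ of the $N$-server system,
\[
\E_g\sup_{s\le t}|U^{(N)}(s)-u(s;g)|_\infty=O(N^{-1/8}).
\]
In particular, (\ref{claim}) holds with this solution for every $f\in C(\widetilde\Omega)$.
\end{The}

The proof is in the appendix. If $m_B=1$, and either $D$ is diagonal or $d=1$, then $G$ is exactly the right side of (\ref{printed}). In these cases Theorem \ref{local} gives (\ref{claim}) with the printed equations.

\section{Concluding Remarks}

The estimate in Theorem \ref{main}(b) rests on two properties of the model. Each coordinate has noise of order $N^{-1/2}$, and its drift is a uniformly Lipschitz function of boundedly many coordinates. The number of levels and the initial queue lengths never enter, which is why the uniformity in (\ref{claim}) costs nothing.

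Our results concern bounded time intervals, and we do not prove the stationary assertions of \cite{LL}. Those also need correction, as the dependence on the service law found by Bramson, Lu and Prabhakar \cite{BLP} suggests. Take $d\ge2$, Poisson input of rate $\lambda$ per server, and two Erlang stages of rate $\eta$, with $\rho=2\lambda/\eta<1$. Suppose that a fixed point $\pi$ has $\sigma_k=\pi_ke=\rho^{(d^k-1)/(d-1)}$, as \cite[Theorem 5]{LL} asserts. The equations at levels $k\ge2$ are the same in (\ref{ode}) and (\ref{printed}). Summing them over both phases and all levels from $k$ upward gives $\eta\pi_{k,2}=\lambda\sigma_{k-1}^d$. Hence $\pi_k=(\sigma_k/2,\sigma_k/2)$ for $k\ge2$. The second coordinate of the equation at level $3$ then reads $\lambda(\sigma_2^d-\sigma_3^d)/2=0$, which is false.

\section*{Appendix: Proof of Theorem \ref{local}}

The term $h_k$ involves all levels above $k$, so we work with the norm $|\cdot|_\infty$. The set $\Omega^\circ$ is complete in this norm.

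\textbf{Step one: The drift.} For $x,y\in\Omega^\circ$ and $k\ge1$, summation by parts gives
\begin{align*}
h_k(x)-h_k(y)={}&\sum_{n\ge k}p_n(y)\bigl(L_{n+1}(x)-L_{n+1}(y)\bigr)+(x_k-y_k)L_{k+1}(x)\\
&+\sum_{n>k}(x_n-y_n)\bigl(L_{n+1}(x)-L_n(x)\bigr).
\end{align*}
We have $p_n\ge0$, $\sum_np_ne=1$ and $d\ge L_1\ge L_2\ge\cdots\ge0$. So the right side is $O(|x-y|_\infty)$, uniformly in $k$. Also $h_0=p_0L_1+h_1$, and the other terms of $G$ are polynomials in neighbouring levels. Hence $G$ is bounded and Lipschitz on $\Omega^\circ$, say with constant $K'$. Put $\Psi X(s)=X(s)-\int_0^sG(X)\,d\tau$. For right-continuous paths $X,Y$ in $\Omega^\circ$, Gronwall's lemma gives
\begin{equation}
\sup_{s\le t}|X(s)-Y(s)|_\infty\le\exp(K't)\sup_{s\le t}|\Psi X(s)-\Psi Y(s)|_\infty . \label{gr}
\end{equation}

\textbf{Step two: The noise.} Fix the initial state. Let $M=\Psi U^{(N)}-U^{(N)}(0)$, and let $\nu$ be the number of transitions in $[0,t]$. Since $L_k\le d$, the variable $\nu$ is stochastically dominated by a Poisson variable of mean $O(N)$. Each coordinate of $M$ is a martingale with quadratic variation at most $\nu/N^2$. By the Burkholder--Davis--Gundy inequality, its maximum absolute value on $[0,t]$ has eighth moment $O(\E\nu^4/N^8)=O(N^{-4})$.

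Let $\mathcal{K}$ consist of $0$ and all levels within $N^2+1$ of some initial queue length. Then $|\mathcal{K}|=O(N^3)$. Suppose that $\nu\le N^2$. For $k\notin\mathcal{K}$, no queue has length $k-1$, $k$ or $k+1$ during $[0,t]$. Thus $p_{k-1}=p_k=p_{k+1}=0$ along the path, and $M_k=M_{k+1}$ on $[0,t]$. Also $M_k=0$ for all large $k$. So only the levels in $\mathcal{K}$ matter for $|M|_\infty$.

The event $\nu>N^2$ has probability $O(1/N)$, and $|M|_\infty$ is bounded on $[0,t]$ by a constant. Summing the eighth moments over $\mathcal{K}$, we obtain
\begin{equation}
\E\sup_{s\le t}|M(s)|_\infty=O\bigl((N^3N^{-4})^{1/8}\bigr)+O(1/N)=O(N^{-1/8}), \label{mart}
\end{equation}
uniformly in the initial state.

\textbf{Step three: The limit.} Given $g\in\Omega^\circ$, choose $N$-server initial states that converge to $g$ in $|\cdot|_\infty$. They exist by the Glivenko--Cantelli theorem. By (\ref{mart}), along a subsequence $M\to0$ almost surely, uniformly on bounded intervals. By (\ref{gr}), the corresponding paths form a Cauchy sequence, and their limit is a solution in $\Omega^\circ$. Uniqueness follows from (\ref{gr}), and the error bound from (\ref{gr}) and (\ref{mart}). Finally, every $f\in C(\widetilde\Omega)$ is bounded and uniformly continuous for $|\cdot|_\infty$, which gives (\ref{claim}). \eop

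\end{document}
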